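# RankBoost+ does not overfit: consistency and optimal rates without early stopping

Claude

*Autonomous unpublished manuscript*

**Abstract**

RankBoost+ modifies RankBoost by charging more for a pair that a weak ranker ties. Its known guarantees concern only the training loss. We prove that this charge, together with the rule that the weak rankers in use be linearly independent, regularizes the algorithm in every round. For any class of weak rankers of finite VC dimension and any distribution with noisy labels, the training and test margin distributions agree asymptotically, uniformly over all rounds. With random halfspaces and binary labels, the AUC converges to its optimum when the sample size and the number of rounds grow at any relative speed. This holds even when the weak rankers can fit the sample exactly and minimizing the RankBoost loss over them is inconsistent. With linearly many candidates, one extra training pair removes the noise assumption. Finally, RankBoost+ run to convergence on a suitable number of random halfspaces attains the minimax rate on Hölder classes. In dimension $d$, it begins to overfit exactly when that number reaches the order $n^{1+1/d}$.

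**Keywords** Ranking · Boosting · RankBoost+ · Consistency · Minimax rates

## 1 Introduction

A ranking algorithm sees preferences among some items and must order new ones. In applications the preferences are noisy. Two documents with nearly identical features may receive different relevance grades, and a ranker that reproduces every training preference has learned these accidents along with the signal.

RankBoost (Freund et al. 2003) builds a ranker from weak rankers by minimizing an exponential loss, and it reproduces every training preference when it can. The statistical theory of boosting therefore adds a device that restrains the minimization. One device is a constraint or penalty on the weights (Lugosi and Vayatis 2004; Blanchard et al. 2003; for ranking, Clémençon et al. 2008). Another is a stopping time tied to the sample size (Zhang and Yu 2005; Bickel et al. 2006; Bartlett and Traskin 2007). Biau and Cadre (2017) run boosting forever, but add an $L^2$ penalty. Margin bounds (Rudin and Schapire 2009) hold in every round, but do not give convergence to the best ranker on noisy data.

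Connamacher et al. (2020) introduced RankBoost+ for a different purpose. They wanted an exponential loss that treats a tie as half an error, and they kept the weak rankers linearly independent so that this treatment would not be diluted. In their experiments the test error of RankBoost+ stayed nearly flat in late rounds while that of RankBoost rose. Their theorems concern the training sample, and they left generalization as future work.

In this paper we show that RankBoost+ needs neither a stopping rule nor an added penalty. A binary ranker cannot split more than half of the pairs drawn independently from one distribution, so on noisy data every weak ranker pays for a fixed share of ties. We prove that this keeps the weights in a Euclidean ball whose radius depends on neither the sample size nor the round. Linear independence then makes the ensemble simple enough to generalize. The charge causes no bias in the limit, because the algorithm can spread its weight over many similar rankers.

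Regularization that arises from averaging over noise is known for dropout (Wager et al. 2013). Tiomoko (2026) finds an implicit ridge penalty in a mean-field model of boosting with fresh random features. Here the effect comes from the definition of the ranking loss, and our conclusions are nonparametric. Our use of the entropy of convex hulls follows Blanchard et al. (2003).

We first describe RankBoost+ and show what goes wrong for RankBoost. We then present the generalization and consistency theorems, followed by the rates and the overfitting threshold.

## 2 RankBoost+

Let $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$, be independent copies of $(X,Y)\in\mathcal X\times\mathbb R$, and let $P$ be the law of $X$. The pair $(X_i,X_j)$ is *critical* if $Y_i<Y_j$. We train on all critical pairs, as is usual for rating data. Thus the items are independent, while the pairs are not.

For an independent copy $(X',Y')$, put
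$$p(x,x')=\Pr(Y<Y'\mid X=x,X'=x'),\qquad \bar p(x,x')=p(x',x).$$
For a function $\kappa$ on pairs, write
$$\hat Q\kappa=\frac1{n(n-1)}\sum_{i,j:\,Y_i<Y_j}\kappa(X_i,X_j),\qquad Q\kappa=\int\kappa\,p\,dP^2 .$$
Both measures have mass at most $1/2$. For a ranker $g:\mathcal X\to\mathbb R$, let $\Delta g(x,x')=g(x')-g(x)$. Its rank loss and exponential loss are
$$R(g)=Q\big(\mathbf 1_{\Delta g<0}+\tfrac12\mathbf 1_{\Delta g=0}\big),\qquad E(g)=Qe^{-\Delta g}.$$
The sample versions $\hat R$ and $\hat E$ use $\hat Q$. Let $E^*$ be the infimum of $E$ over bounded measurable rankers, and let $R^*=\frac12\int\min(p,\bar p)\,dP^2$. Exchanging $x$ and $x'$ gives
$$R(g)-R^*=\frac12\int|p-\bar p|\,\big(\mathbf 1_{(p-\bar p)\Delta g<0}+\tfrac12\mathbf 1_{\Delta g=0}\big)\,dP^2. \tag{1}$$
For binary labels, $R$ is a constant multiple of $1-\mathrm{AUC}$ and $R^*$ is its minimum.

Let $\mathcal H$ be a class of weak rankers $h:\mathcal X\to\{0,1\}$. An *ensemble* $\eta$ is a finite list of rankers $h_j\in\mathcal H$ with real weights $\eta_j$. Define
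$$g_\eta=\sum_j\eta_jh_j,\qquad L(\eta)=\sum_j\log\cosh\eta_j,\qquad \Lambda_\eta=\sum_j\mathbf 1_{\Delta h_j=0}\log\cosh\eta_j .$$
RankBoost minimizes $\hat E(g_\eta)$. Up to normalization, RankBoost+ minimizes
$$\hat F(\eta)=\hat Q\exp(-\Delta g_\eta+\Lambda_\eta). \tag{2}$$
It starts from $\eta^0=0$. In round $t+1$ it picks an available coordinate $j$ that maximizes $|\partial_j\log\hat F(\eta^t)|$, and it minimizes $\hat F$ along that coordinate. We call this maximum $\gamma_t$ and write $g_t=g_{\eta^t}$.

Since $\cosh z$ is the average of $e^z$ and $e^{-z}$, (2) is proportional to the AdaBoost loss on an enlarged sample. In that sample each pair is replaced by equally many copies, covering all ways of breaking its ties. Hence $\hat F$ and $\log\hat F$ are convex. Moreover, as in the proof of Theorem 2 of Connamacher et al. (2020),
$$\hat F(\eta^{t+1})=\sqrt{1-\gamma_t^2}\;\hat F(\eta^t). \tag{3}$$
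If there are no critical pairs, or if $\gamma_t=1$, we leave the weights unchanged from then on.

### 2.1 The plain and pruned variations

The algorithm receives candidates $h_1,\dots,h_K$. In the *plain* variation, all $K$ coordinates are always available.

The *pruned* variation is the efficient implementation of Connamacher et al. (2020, Algorithm 2). The *column* of $h$ is the vector of values of $\Delta h$ on the critical pairs. A candidate whose column equals an earlier one is deleted. All others are available until the best one is new but has a column in the span of those in use. At that moment the algorithm scans the candidates and extends the set in use to a maximal linearly independent set. Only this set is available in that round and all later rounds.

Our candidates will be drawn at random, and we use the order of drawing in place of the random permutation of the original. Columns lie in a space of dimension at most $n-1$, so the pruned variation never uses more than $n-1$ rankers.

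### 2.2 The danger in boosting forever

Limiting the ensemble to $n-1$ rankers is no protection in itself, since that many can fit any labels. The next example adapts a known observation about AdaBoost in one dimension (Jiang 2002).

**Proposition 1** *Let $X$ be uniform on $[0,1]$, and let $Y$ be binary with $\Pr(Y=1\mid X=x)=x$. Draw $K\ge n^3$ candidates $\mathbf 1_{x>z}$ with $z$ uniform on $[0,1]$, and keep one for each nontrivial split of the sample. With probability tending to one, some combination $g$ of these has $\hat R(g)=0$. Any rule that returns such a combination when one exists has $\liminf_n\mathbb E R(g)\ge R^*+1/120$.*

Here $\inf\hat E=0$, so any method that fully minimizes the RankBoost loss is inconsistent. Corollary 1 below, after an affine change of variable, shows that pruned RankBoost+ is consistent on the same data with the same rankers.

## 3 Generalization of RankBoost+

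This section presents the main results. The proofs are in Sects. A and B of the appendix.

### 3.1 Defining complexity and noise

We assume that there are $C_0$ and $V>0$ such that the covering numbers of $\mathcal H$ satisfy
$$\mathcal N(\varepsilon,\mathcal H,L^2(S))\le C_0\,\varepsilon^{-2V}\qquad(0<\varepsilon\le1) \tag{4}$$
for every probability measure $S$. This holds for every class of VC dimension $V$ (Haussler 1995). It also holds whenever $\mathcal H$ induces $O(m^V)$ labelings of $m$ points (Matoušek 1999, Sect. 5.3). Thus $V=1$ for decision stumps and $V=d$ for halfspaces in $\mathbb R^d$. We make the usual assumption that the suprema below are measurable, which holds for both classes.

The *noise level* is
$$\rho=\sup_y\ \mathbb E\min\{\Pr(Y\le y\mid X),\ \Pr(Y>y\mid X)\}.$$
For binary labels this is the Bayes error. In general, $\rho=0$ only when $Y$ is almost surely a function of $X$.

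Constants $C,c>0$ may change from line to line. They may depend on fixed parameters such as $C_0$, $V$ and $\rho$, but not on the sample size, the number of rankers or the round.

### 3.2 Why does RankBoost+ not overfit?

Let $\mathcal S_N$ be the set of all ensembles with at most $N$ nonzero weights and $\hat F(\eta)\le\hat F(0)$. Every iterate lies in $\mathcal S_K$ for the plain variation and in $\mathcal S_{n-1}$ for the pruned one, even if the candidates depend on the data.

**Theorem 1** *Suppose $\rho>0$, and let $r=\sqrt{N^{V/(V+1)}/n}$. There is an event $\Omega$ of probability at least $1-Cr^3$ on which every $\eta\in\mathcal S_N$ satisfies*
$$\hat F(\eta)\ge\hat E(g_\eta)+\frac{\rho^2}{8}L(\eta)\qquad\text{and}\qquad L(\eta)\le\frac4{\rho^2}. \tag{5}$$
*Furthermore, for every bounded Lipschitz function $\phi$,*
$$\mathbb E\sup_{\eta\in\mathcal S_N}\big|(\hat Q-Q)\,\phi(\Delta g_\eta)\big|\le C_\phi\,r. \tag{6}$$

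Since $\log\cosh z\approx z^2/2$ for small $z$, (5) exhibits a ridge penalty inside the loss. For the pruned variation, (6) is $O(n^{-1/(2V+2)})$ simultaneously for all rounds.

### 3.3 Consistency of RankBoost+

Only the order induced by a ranker matters, so we evaluate its exponential loss after the best change of scale:
$$\bar E(g)=\inf\{E(\psi\circ g):\ \psi\text{ bounded and strictly increasing}\}.$$
Then $E^*\le\bar E(g)\le1/2$. We say that the labels follow a *Plackett–Luce model* if $Y=2f(X)+G$ for a measurable $f$ and an independent standard Gumbel variable $G$. Part (b) below is a standard calibration inequality (compare Clémençon et al. 2008).

**Proposition 2** *(a) For every ranker $g$ and integer $k\ge2$,*
$$R(g)\le\bar E(g)\le Q\min(e^{-\Delta g},e^{2k^2})+2/k .$$
*(b) If the labels are binary or follow a Plackett–Luce model, then $R(g)-R^*\le\sqrt{\bar E(g)-E^*}$.*

From now on the candidates are drawn independently from a distribution $\mu$ on $\mathcal H$, and independently of the sample. For bounded measurable $a:\mathcal H\to\mathbb R$, put
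$$f_a(x)=\int a(h)h(x)\,d\mu(h),\qquad E_\mu=\inf_aE(f_a).$$
Thus $E_\mu$ is the best population loss of a combination of the weak rankers that $\mu$ supplies. We call $\mu$ *diffuse* if $\mu\{h:h=f\ P\text{-a.s.}\}=0$ for every $f$.

**Theorem 2** *Suppose $\rho>0$ and $K=K_n\to\infty$. Suppose also that either*

*(a) the plain variation is used and $K=o(n^{1+1/V})$, or*

*(b) the pruned variation is used and $\mu$ is diffuse.*

*Then for every sequence $T_n\to\infty$,*
$$\limsup_{n\to\infty}\ \mathbb E\sup_{t\ge T_n}\bar E(g_t)\le E_\mu. \tag{7}$$

The theorem puts no upper limit on the number of rounds, and case (b) puts none on the number of candidates. It does not assume that the weak rankers can represent an optimal ranker.

Noise enters the proof only to force ties, and we can force them directly.

**Theorem 3** *Add to the critical pairs one pair $(x_0,x_0)$, for an arbitrary $x_0\in\mathcal X$. Run the plain variation with $K\to\infty$ and $K=O(n)$. Then (7) holds for every distribution of $(X,Y)$.*

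By *random halfspaces* we mean that $\mathcal X$ is the unit ball of $\mathbb R^d$ and $h(x)=\mathbf 1_{\omega\cdot x>z}$, with $(\omega,z)$ uniform on $S^{d-1}\times[-1,1]$. This $\mu$ is diffuse whenever $P$ has full support. Data in $\mathbb R^d$ can be moved into the ball by the injection $x\mapsto x/(1+|x|)$.

**Corollary 1** *For random halfspaces, $E_\mu=E^*$. If the labels are binary or follow a Plackett–Luce model, then under the hypotheses of Theorem 2 or Theorem 3,*
$$\mathbb E\sup_{t\ge T_n}R(g_t)\to R^*.$$

In particular, RankBoost+ with $n$ random halfspaces and one extra pair is universally consistent for the AUC, however long it runs.

## 4 Choosing the number of candidates

We now measure the effect of $K$ in the plain variation. Suppose that $p\ge p_0>0$ and that $E^*$ is attained by a ranker $g^*$ with
$$|g^*(x)|\le b,\qquad|g^*(x)-g^*(x')|\le b\,|x-x'|^s, \tag{8}$$
where $0<s\le1$. Put $D(g)^2=\int\min\{(\Delta g-\Delta g^*)^2,1\}\,dP^2$.

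**Theorem 4** *Under these assumptions, plain RankBoost+ on $K$ random halfspaces satisfies*
$$\mathbb E\sup_{t\ge T}D(g_t)^2\le C\Big(K^{-2s/(d+1)}+\frac{K^{d/(d+1)}}n+\frac KT\Big),$$
*where $C$ depends only on $d,s,b,p_0,\rho$. For uniformly random stumps on $[-1,1]^d$, the same bound holds with $d$ replaced by $1$ in the exponents, provided $g^*$ is a sum of $d$ functions of one coordinate each, all satisfying (8).*

For binary labels, write $\pi(x)=\Pr(Y=1\mid X=x)$. Let $\mathcal P_s$ consist of all distributions, with any marginal on the ball, for which $g^*=\frac12\log\frac\pi{1-\pi}$ satisfies (8) with $b=1$.

**Corollary 2** *With $K=\lceil n^{(d+1)/(2s+d)}\rceil$ random halfspaces,*
$$\sup_{\mathcal P_s}\ \mathbb E\sup_{t\ge nK}\big(R(g_t)-R^*\big)\le Cn^{-s/(2s+d)}.$$
*Every learning method has expected excess rank loss at least $cn^{-s/(2s+d)}$ on some member of $\mathcal P_s$.*

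For $s=1/2$ this choice is $K=n$ in every dimension, which is the size that linear independence suggests.

Connamacher et al. (2020) observed that adding linearly dependent rankers eventually makes their loss behave like that of RankBoost. The next theorem determines how many rankers it takes to destroy generalization.

**Theorem 5** *Suppose $\rho>0$ and $P$ has a bounded density. Let $\hat F_{\min}$ be the infimum of $\hat F$ over all weights on $K\to\infty$ random halfspaces. Then, in probability,*
$$\hat F_{\min}\to\begin{cases}E^*&\text{if }K/n^{1+1/d}\to0,\\ 0&\text{if }K/n^{1+1/d}\to\infty.\end{cases}$$

In the second case the training rank loss of near-minimizers vanishes, since $\hat R(g_\eta)\le\hat F(\eta)$. Their test rank loss remains at least $R^*\ge\rho^2/2$.

## 5 Conclusion

The treatment of ties in RankBoost+ makes it a consistent learning method without early stopping. With a suitable number of candidates it is also minimax optimal on Hölder classes.

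Three questions remain. We have not settled consistency on noiseless data without the extra pair. We have proved the rates of Theorem 4 only for the plain variation. Finally, the optimal $K$ in Corollary 2 depends on the smoothness, and we have not shown how to choose it from data.

## A Proofs of the guarantees

### A.1 Five lemmas

**Lemma 1** *If $\eta$ has at most $N$ nonzero weights, then $\|\eta\|_1\le\sqrt{3NL(\eta)}+3L(\eta)$.*

*Proof* We have $\log\cosh z\ge\frac13\min(z^2,|z|)$. Apply the Cauchy–Schwarz inequality to the weights of magnitude at most $1$, and sum the others directly. □

Let $\mathcal G(\lambda)=\{g_\eta:\|\eta\|_1\le\lambda\}$, with any finite number of terms, and let $\beta=V/(V+1)$. We use two published facts.

**Fact 1** (van der Vaart and Wellner 1996, Theorem 2.6.9). Under (4), $\log\mathcal N(\varepsilon,\mathcal G(\lambda),L^2(S))\le C(\lambda/\varepsilon)^{2\beta}$ for all $\varepsilon>0$ and all probability measures $S$.

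**Fact 2** (the maximal inequality in Koltchinskii 2011, Sect. 3.4, combined with the integrated tail bound of Bousquet 2002). Let a class of functions be bounded by $1$ and have second moments at most $\delta^2\le1$. Suppose its $L^2(S)$ entropy is at most $(A/\varepsilon)^{2\beta}$ for all $S$ and $\varepsilon$, where $A\ge\delta$ and $0<\beta<1$. Let $W$ be the supremum over the class of the absolute deviation of a mean of $k$ i.i.d. observations from its expectation. Then
$$(\mathbb EW^3)^{1/3}\le C_\beta\Big(A^\beta\delta^{1-\beta}k^{-1/2}+(A^{2\beta}/k)^{1/(1+\beta)}+k^{-1}\Big).$$

**Lemma 2** *Let $N\ge1$ and $r=\sqrt{N^\beta/n}\le\delta\le1$. Let $\Phi(x,x',z)$ be bounded by $C_1$ and $C_1$-Lipschitz in $z$. Let $\mathcal K$ be a nonrandom set of functions $\kappa=\Phi(x,x',\Delta g(x,x'))$ with $g\in\mathcal G(C_1\delta\sqrt N)$ and $Q\kappa^2\le C_1\delta^2$. Then*
$$\mathbb E\sup_{\kappa\in\mathcal K}|(\hat Q-Q)\kappa|^3\le C(\delta r)^3.$$
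*When $\delta=1$, the same holds for $\{\kappa\mathbf 1_{\Delta h=0}:\kappa\in\mathcal K,\ h\in\mathcal H\}$.*

*Proof* The statistic $\hat Q\kappa$ is the average, over permutations of the sample, of the mean of $\mathbf 1_{Y<Y'}\kappa(X,X')$ over $k=\lfloor n/2\rfloor$ disjoint pairs (Hoeffding 1963). By Jensen's inequality it suffices to treat one such i.i.d. mean.

Let $S$ be a probability measure on pairs, and let $\bar S$ be the average of its marginals. Then $\|\Delta g-\Delta g'\|_{L^2(S)}\le2\|g-g'\|_{L^2(\bar S)}$. By Fact 1, after rescaling by a constant, Fact 2 applies with $A=C\delta\sqrt N$. Its three terms are at most constant multiples of
$$\delta r,\qquad\delta r\,(r/\delta)^{(1-\beta)/(1+\beta)},\qquad r^2,$$
and each of these is at most $\delta r$.

Finally, $\mathbf 1_{\Delta h=0}=1-|\Delta h|$. By (4), this factor adds at most $C\varepsilon^{-2\beta}$ to the entropy, which is absorbed into $A$ when $\delta=1$. □

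The next lemma is the standard recursion for greedy coordinate descent.

**Lemma 3** *Suppose every coordinate in the support of $\zeta$ is available in rounds $t_1+1,\dots,t_2$. If $B_t>0$ and $B_t\ge\|\eta^t-\zeta\|_1$, then*
$$\hat F(\eta^{t_2})\le\hat F(\zeta)+\Big(\sum_{t=t_1}^{t_2-1}B_t^{-2}\Big)^{-1},$$
*provided every candidate ties some critical pair.*

*Proof* The last condition ensures $\gamma_t<1$. The numbers $e_t=\log\hat F(\eta^t)-\log\hat F(\zeta)$ are nonincreasing, and we may assume $e_{t_2}>0$. Coordinates in use are always available, so convexity gives $e_t\le\gamma_tB_t$. By (3), $e_{t+1}\le e_t-e_t^2/(2B_t^2)$, and hence $1/e_{t+1}\ge1/e_t+1/(2B_t^2)$. Sum over $t$ and use
$$\hat F(\eta^{t_2})-\hat F(\zeta)=\hat F(\eta^{t_2})(1-e^{-e_{t_2}})\le e_{t_2}/2.\qquad\square$$

We compare the iterates with Monte Carlo ensembles, as in work on random features (Rahimi and Recht 2008).

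**Lemma 4** *Let $|a|\le A$, and let $\zeta^M$ give weight $a(h_j)/M$ to each of the first $M$ candidates. Then*
$$\mathbb E|\hat F(\zeta^M)-E(f_a)|\le C_A(M^{-1/2}+n^{-1/2}). \tag{9}$$
*For a fixed sample, the expectation over the candidates satisfies*
$$\mathbb E_h\hat F(\zeta^M)\le\hat E(f_a)\exp\Big(\frac{e^{A/M}}{2M}\int a^2d\mu\Big). \tag{10}$$

*Proof* Write $\zeta=\zeta^M$. At every pair, $|\Delta g_\zeta|\le A$, $0\le\Lambda_\zeta\le A^2/(2M)$ and $\mathbb E_h|\Delta g_\zeta-\Delta f_a|\le A/\sqrt M$. Also, $\hat E(f_a)$ is a bounded U-statistic with variance at most $C_A/n$. This gives (9).

The loss at a fixed pair is a product of $M$ independent factors, each equal to $e^{-\zeta_j}$, $e^{\zeta_j}$ or $\cosh\zeta_j$. In all three cases the factor is at most $1-\zeta_j\Delta h_j+\frac12\zeta_j^2e^{A/M}$. Take expectations and use $1+z\le e^z$ to get (10). □

Integral representations by halfspaces are classical (Ito 1991). We need the following quantitative form.

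**Lemma 5** *Let $0<\sigma\le1$. Let $f$ be smooth and supported in the ball of radius $3$, with $|\partial^\alpha f|\le H\sigma^{-|\alpha|}$ for $1\le|\alpha|\le d+2$. For random halfspaces there is a function $a$ with $\Delta f_a=\Delta f$ on the unit ball and*
$$|a|\le CH\sigma^{-d-1},\qquad\int a^2d\mu\le CH^2\sigma^{-d-1}.$$

*Proof* Let $\tilde f$ be the Fourier transform of $f$, and let $d\omega$ be the uniform distribution on the sphere. Fourier inversion in polar coordinates gives
$$f(x)=\int f_\omega(\omega\cdot x)\,d\omega,\qquad f_\omega(z)=c_d\int_{\mathbb R}\tilde f(\tau\omega)|\tau|^{d-1}e^{i\tau z}d\tau,$$
where $f_\omega$ is real. Put $a(\omega,z)=2f_\omega'(z)$. Integrating over $z\in[-1,1]$ shows that $\Delta f_a=\Delta f$.

For $1\le j\le d+2$, the derivative bounds give
$$|\tilde f(\xi)|\le CH(\sigma|\xi|)^{-j},\qquad\int|\tilde f(\xi)|^2(\sigma|\xi|)^{2j}d\xi\le CH^2.$$
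The first bound, with $j=1$ and $j=d+2$, yields
$$|a|\le C\int|\tilde f(\tau\omega)||\tau|^d\,d\tau\le CH\sigma^{-d-1}\int\min(|u|^{d-1},|u|^{-2})\,du.$$
Plancherel's theorem in $z$ gives $\int a^2d\mu\le C\int|\tilde f(\xi)|^2|\xi|^{d+1}d\xi$. The second bound and the inequality $u^{d+1}\le u^2+u^{2d+4}$ for $u\ge0$ complete the proof. □

### A.2 Generalization and consistency

**Proof of Theorem 1** We may assume $r\le1$. Fix $y$, and let $\nu(x)$ be the smaller of $\Pr(Y\le y\mid X=x)$ and $\Pr(Y>y\mid X=x)$. Then $p(x,x')\ge\nu(x)\nu(x')$. For any $g$ and $h$, the set $\{\Delta h=0\}$ is symmetric, and $\Delta g\le0$ for at least one orientation of each pair. Therefore
$$Q\big[\min(e^{-\Delta g},1)\mathbf 1_{\Delta h=0}\big]\ge\frac12\Big[\Big(\int_{h=0}\nu\,dP\Big)^2+\Big(\int_{h=1}\nu\,dP\Big)^2\Big]\ge\frac14\Big(\int\nu\,dP\Big)^2 .$$
Taking the supremum over $y$ shows that the left side is at least $\rho^2/4$.

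By Lemma 1 there is a $\lambda=C\sqrt N$ such that $g_\eta\in\mathcal G(\lambda)$ whenever $\eta$ has at most $N$ nonzero weights and $L(\eta)\le8/\rho^2$. Let $\Omega$ be the event that
$$\hat Q\big[\min(e^{-\Delta g},1)\mathbf 1_{\Delta h=0}\big]\ge\rho^2/8\qquad\text{for all }g\in\mathcal G(\lambda),\ h\in\mathcal H .$$
Lemma 2 with $\delta=1$ and Markov's inequality give $\Pr(\Omega^c)\le Cr^3$. On $\Omega$, every weak ranker ties some critical pair.

For $\Lambda\ge0$ we have $e^{-z+\Lambda}\ge e^{-z}+\min(e^{-z},1)\Lambda$. So on $\Omega$, the first inequality of (5) holds for every $\eta$ with at most $N$ nonzero weights and $L(\eta)\le8/\rho^2$.

Suppose some $\eta\in\mathcal S_N$ had $L(\eta)>8/\rho^2$. Choose $\theta\in(0,1)$ with $L(\theta\eta)=8/\rho^2$. The inequality just proved gives $\hat F(\theta\eta)\ge1$, whereas convexity gives $\hat F(\theta\eta)\le\hat F(0)\le1/2$. Hence the first inequality of (5) holds throughout $\mathcal S_N$. The second follows from $\hat F(\eta)\le1/2$.

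On $\Omega$, the supremum in (6) is at most the supremum over $\mathcal G(\lambda)$, which Lemma 2 bounds. The complement of $\Omega$ contributes at most $C_\phi r^3$. □

**Proof of Proposition 2** (a) The first inequality follows from $R(g)=R(\psi\circ g)\le E(\psi\circ g)$. For the second we may use a nondecreasing $\psi$, since adding a small multiple of $\arctan$ changes $E$ arbitrarily little.

Choose $k-1$ quantiles of $g(X)$ so that each open interval in their complement has probability at most $1/k$. Let $\psi$ have slope $1$ within distance $k$ of a quantile and slope $0$ elsewhere. Its oscillation is at most $2k^2$. There are three kinds of pairs.

- If $\Delta g\le0$, the loss of $\psi\circ g$ is at most $\min(e^{-\Delta g},e^{2k^2})$.
- If $\Delta g>0$ and $[g(x),g(x')]$ contains a chosen quantile, then $\Delta(\psi\circ g)\ge\min(\Delta g,k)$. The loss is at most $e^{-\Delta g}+e^{-k}$.
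- The remaining pairs have $P^2$-mass at most $1/k$ and loss at most $1$.

Adding these contributions proves (a).

(b) Let $E^\circ=\int\sqrt{p\bar p}\,dP^2$. Then
$$E(g)-E^\circ=\frac12\int\big(\sqrt p\,e^{-\Delta g/2}-\sqrt{\bar p}\,e^{\Delta g/2}\big)^2dP^2 .$$
Where $(p-\bar p)\Delta g\le0$, the integrand is at least $(\sqrt p-\sqrt{\bar p})^2\ge(p-\bar p)^2/2$. By (1) and the Cauchy–Schwarz inequality, $R(g)-R^*\le\sqrt{E(g)-E^\circ}$. This applies to every $\psi\circ g$, so it remains to show $E^*=E^\circ$.

Let $f_k$ be the truncation of $f$ to $[-k,k]$. In the Plackett–Luce model, $pe^{-\Delta f}=\sqrt{p\bar p}$ and $e^{-\Delta f_k}\le1+e^{-\Delta f}$. Dominated convergence gives $E(f_k)\to E^\circ$.

For binary labels take $f=\frac12\log\frac\pi{1-\pi}\in[-\infty,\infty]$. Then $E(f_k)=\int(1-\pi)e^{f_k}dP\int\pi e^{-f_k}dP$. Both integrands are at most $1$ and converge to $\sqrt{\pi(1-\pi)}$, so again $E(f_k)\to E^\circ$. □

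**Proof of Theorem 2** Take $N=K$ in case (a) and $N=n-1$ in case (b), so that $r\to0$. Apply (6) to $\phi(z)=\min(e^{-z},e^{2k^2})$, and note that $\hat Q\phi(\Delta g_\eta)\le\hat F(\eta)$. Proposition 2(a), with first $n\to\infty$ and then $k\to\infty$, gives
$$\mathbb E\sup_{\eta\in\mathcal S_N}\big(\bar E(g_\eta)-\hat F(\eta)\big)_+\to0. \tag{11}$$
Since $\hat F(\eta^t)$ is nonincreasing, it suffices to prove
$$\limsup_n\mathbb E\hat F(\eta^{T_n})\le E_\mu. \tag{12}$$

Fix $\varepsilon>0$ and a function $a$ with $|a|\le A$. The iterate $\eta^t$ has at most $t$ nonzero weights. On $\Omega$, Lemma 1 and (5) show that
$$\|\eta^t-\zeta\|_1\le B_t:=\sqrt{12t}/\rho+12/\rho^2+A\qquad\text{whenever }\|\zeta\|_1\le A.$$
The series $\sum B_t^{-2}$ diverges. We can therefore choose the following integers, in order and independently of $n$:

- $M_1$ with $C_AM_1^{-1/2}\le\varepsilon$, where $C_A$ is the constant in (9);
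- $k<k'$ with $\sum_{t<k}B_t^{-2}\ge1/\varepsilon$ and $\sum_{k\le t<k'}B_t^{-2}\ge1/\varepsilon$;
- $M_2\ge\max(M_1,kA/\varepsilon)$.

For large $n$ we have $K\ge M_2$ and $T_n\ge k'$. In case (a), Lemma 3 gives $\hat F(\eta^k)\le\hat F(\zeta^{M_1})+\varepsilon$ on $\Omega$.

In case (b), we first show that the first $M_2$ columns are linearly independent with probability tending to one. A finite-dimensional subspace of $L^\infty(P)$ contains only finitely many indicators, since distinct indicators are at distance $1$. As $\mu$ is diffuse, $1,h_1,\dots,h_{M_2}$ are almost surely linearly independent in $L^\infty(P)$.

Now suppose $\Delta g=0$ $Q$-almost everywhere, and pick $y$ with $0<\Pr(Y>y)<1$. Then $g(X)=g(X')$ almost surely for independent draws conditioned on $Y\le y$ and on $Y'>y$. Hence $g$ is $P$-almost surely constant. It follows that the matrix $(Q\,\Delta h_i\Delta h_j)_{i,j\le M_2}$ is almost surely nonsingular. Its sample version converges to it in probability, which proves the claim.

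Work on the intersection of this event with $\Omega$. None of the first $M_2$ candidates is deleted as a duplicate. If there is no pruning in the first $k$ rounds, the bound from case (a) holds.

Otherwise, pruning starts with fewer than $k$ rankers in use. Once the first $M_2$ candidates have been scanned, the kept columns span a space of dimension at least $M_2$. So at most $k$ of these candidates are discarded. Setting their weights in $\zeta^{M_2}$ to zero multiplies $\hat F$ by at most $e^{kA/M_2}\le e^\varepsilon$. Lemma 3 for rounds $k+1,\dots,k'$ then gives $\hat F(\eta^{k'})\le e^\varepsilon\hat F(\zeta^{M_2})+\varepsilon$.

In every case, with probability tending to one,
$$\hat F(\eta^{T_n})\le e^\varepsilon\max\{\hat F(\zeta^{M_1}),\hat F(\zeta^{M_2})\}+\varepsilon,$$
and the left side never exceeds $1/2$. By (9), $\limsup_n\mathbb E\hat F(\eta^{T_n})\le e^\varepsilon(E(f_a)+2\varepsilon)+\varepsilon$. Since $\varepsilon$ and $a$ are arbitrary, (12) follows. □

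**Proof of Theorem 3** Every ranker ties the extra pair, so the loss becomes
$$\hat F^+(\eta)=\hat F(\eta)+\frac{e^{L(\eta)}}{n(n-1)}.$$
Each iterate has $\hat F^+(\eta^t)\le\hat F^+(0)\le1$, so $L(\eta^t)\le2\log n$. Lemma 1 gives $\|\eta^t\|_1\le C\sqrt{n\log n}$. Lemma 2 with $N=n\log n$ and $\delta=1$, together with Proposition 2(a), gives (11) with the supremum taken over the iterates.

Mukherjee et al. (2013, Theorem 1) prove that on any finite sample, AdaBoost brings the average exponential loss to at most $\varepsilon$ above that of any weight vector $\zeta$ within $\lceil13\|\zeta\|_1^6\varepsilon^{-5}\rceil$ rounds. Apply this to the enlarged sample of Sect. 2. For $|a|\le A$, fixed $M$ and large $n$,
$$\hat F(\eta^{T_n})\le\hat F^+(\zeta^M)+\varepsilon\le\hat F(\zeta^M)+\frac{e^{A^2/2}}{n(n-1)}+\varepsilon.$$
Now (9) gives (12), and (7) follows as before. □

**Proof of Corollary 1** Every bounded measurable function on the ball is a $P$-almost sure limit of uniformly bounded smooth functions supported in the ball of radius $3$. By Lemma 5, each of these equals some $f_a$ up to a constant on the unit ball. Dominated convergence gives $E_\mu\le E^*$, and the reverse inequality holds because each $f_a$ is bounded. The rest follows from (7), Proposition 2(b) and Jensen's inequality. □

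### A.3 Rates

**Proof of Theorem 4** If $Y$ were a function of $X$ we would have $p\bar p=0$, so $p\ge p_0$ implies $\rho>0$. Take $N=K$, and assume $r\le1$, since otherwise the claim is trivial. Let $w=e^{-\Delta g^*}\in[e^{-2b},e^{2b}]$. Optimality of $g^*$ gives
$$Q(w\,\Delta v)=0\qquad\text{for every bounded }v. \tag{13}$$

*Step 1: curvature.* Let $\phi(z)=\min(e^{-z},e^{2B})$ and $\kappa_g=w\,(\phi(\Delta g-\Delta g^*)-1)$. We claim that for a large constant $B$,
$$Q\kappa_g\ge c_0D(g)^2\quad\text{for all }g,\qquad\text{where }c_0=p_0e^{-2b}/2. \tag{14}$$
Let $u$ be $g-g^*$ shifted to have median $0$ under $P$, and let $v$ be its truncation to $[-B,B]$. Put $I=\{|u|\le B\}$ and $q=P(I^c)$. By (13),
$$Q\kappa_g=Q\big[w\,(\phi(\Delta u)-1+\Delta v)\big].$$
On $I\times I$, the inner expression equals $e^{-\Delta u}-1+\Delta u\ge0$. By symmetry this region contributes at least
$$2c_0\int_{I\times I}(\cosh\Delta u-1)\,dP^2\ge c_0\int_{I\times I}(\Delta u)^2dP^2.$$
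The complement has $P^2$-mass at most $2q$, and on it $-1+\Delta v\ge-1-2B$. It contains the sets $\{u(x)>B,\ u(x')\le0\}$ and $\{u(x)\ge0,\ u(x')<-B\}$. One of these has mass at least $q/4$, and on both $\phi(\Delta u)\ge e^B$. So the complement contributes at least
$$q\big(\tfrac12c_0e^B-2e^{2b}(1+2B)\big),$$
which is at least $2q$ for large $B$. This proves (14).

*Step 2: localization.* Work on $\Omega$. For $\eta\in\mathcal S_K$, put $\delta(\eta)^2=\max\{D(g_\eta)^2,\rho^2L(\eta)/4\}\le1$. We have $\hat E(g)-\hat E(g^*)\ge\hat Q\kappa_g$ and $c_0\le1/2$. So (5) and (14) give
$$\hat F(\eta)-\hat E(g^*)\ge c_0\delta(\eta)^2-|(\hat Q-Q)\kappa_{g_\eta}|. \tag{15}$$
If $\delta(\eta)\le\delta\le1$, then $g_\eta\in\mathcal G(C\delta\sqrt K)$ by Lemma 1. Let $W_\delta$ be the supremum of $|(\hat Q-Q)\kappa_g|$ over all $g$ in this class with $D(g)\le\delta$. Since $Q\kappa_g^2\le CD(g)^2$, Lemma 2 gives $\mathbb EW_\delta^3\le C(\delta r)^3$ for $r\le\delta\le1$.

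Let $\delta_j=2^{-j}$, and let $J$ be the largest index with $\delta_J\ge r$. Define
$$Z=W_{\delta_J}+\sum_{0\le j<J}\big(W_{\delta_j}-c_0\delta_j^2/8\big)_+ .$$
For $x\ge0$ and $y>0$ we have $(x-y)_+\le x^3/y^2$. Hence $\mathbb EZ\le Cr^2+C\sum_{j<J}r^3/\delta_j\le Cr^2$.

Either $\delta(\eta)\le\delta_J$, or $\delta_j/2<\delta(\eta)\le\delta_j$ for some $j<J$. In both cases the deviation in (15) is at most $Z+c_0\delta(\eta)^2/2$. Therefore
$$\tfrac12c_0D(g_\eta)^2\le\hat F(\eta)-\hat E(g^*)+Z. \tag{16}$$

*Step 3: optimization.* Let $\zeta$ be any weight vector on the candidates. On $\Omega$, we have $\hat F(\eta^t)\le\hat F(\zeta)+CK/T$ for all $t\ge T$. This is immediate if $\hat F(\zeta)>\hat F(0)$. Otherwise $\zeta\in\mathcal S_K$, and Lemma 3 applies with $B_t=C\sqrt K$.

Insert this bound into (16). Off $\Omega$, the resulting inequality holds after adding a constant to its right side, because $D\le1$ and $\hat E(g^*)\le e^{2b}$. Taking expectations,
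$$\tfrac12c_0\,\mathbb E\sup_{t\ge T}D(g_t)^2\le\mathbb E\hat F(\zeta)-E(g^*)+Cr^2+CK/T. \tag{17}$$

*Step 4: approximation.* Let $\sigma=K^{-1/(d+1)}$. Extend $g^*$ to an $s$-Hölder function supported in the ball of radius $2$, and convolve it with a smooth probability kernel of radius $\sigma$. The result $f$ satisfies $|f-g^*|\le C\sigma^s$ on the unit ball, and it meets the conditions of Lemma 5 with $H=C\sigma^s$. The function $a$ from that lemma has $|a|/K\le C$ and $\int a^2d\mu/K\le C\sigma^{2s}$.

Take $\zeta=\zeta^K$. By (10), $\mathbb E\hat F(\zeta)\le E(f)\exp(C\sigma^{2s})$. By (13) and Taylor's theorem, $E(f)\le E(g^*)+C\sigma^{2s}$. Substituting into (17), with $V=d$, proves the bound.

For stumps, $V=1$. Smooth each univariate component at scale $\sigma=K^{-1/2}$ to get functions $f_i$ with $|f_i'|\le C\sigma^{s-1}$. Give the stump $\mathbf 1_{x_i>z}$ the value $a=2d\,f_i'(z)$. Then $\Delta f_a=\Delta\sum_if_i$, and the same estimates hold. □

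**Proof of the upper bound in Corollary 2** On $\mathcal P_s$ we have $p\ge(1+e^2)^{-2}$ and $\rho\ge(1+e^2)^{-1}$. Also $E(g^*)=E^\circ=E^*$, so Theorem 4 applies with a uniform constant. Since $p-\bar p=(p+\bar p)\tanh\Delta g^*$, the integrand in (1) is at most $\min(|\Delta g-\Delta g^*|,1)$. Hence $R(g)-R^*\le D(g)/2$. With the stated $K$ and $T=nK$, each term in Theorem 4 is $O(n^{-2s/(2s+d)})$. □

## B Limits of the guarantees

**Proof of Proposition 1** A given gap between consecutive sample points contains no candidate with probability $n/(n+K)$. So with probability tending to one, all $n-1$ gaps contain a candidate. The kept thresholds then cut $[0,1]$ into $n$ cells with one sample point each. Up to constants, their combinations are exactly the functions that are constant on cells, and these include one with $\hat R=0$.

If $\hat R(g)=0$, every cell with label $1$ is ranked above every cell with label $0$. Fix $0<x<x'<1$. The sample points in their cells converge in probability to $x$ and $x'$. These cells therefore carry the labels $1$ and $0$, respectively, with probability tending to $x(1-x')$. Since $p-\bar p=x'-x$, (1) and Fatou's lemma give
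$$\liminf_n\mathbb ER(g)-R^*\ge\int_{x<x'}(x'-x)\,x\,(1-x')\,dx\,dx'=\frac1{120}.\qquad\square$$

**Proof of the lower bound in Corollary 2** We use Assouad's method. Let $P$ be uniform on the ball, and put $\sigma=n^{-1/(2s+d)}/4$. Choose $m\ge c\sigma^{-d}$ disjoint balls of radius $\sigma$, with centers $x_k$, inside $\{|x|\le1/2\}$. For $\xi\in\{\pm1\}^m$, let
$$g^*_\xi(x)=c_1\sum_k\xi_k(\sigma-|x-x_k|)_+^s .$$
For small $c_1$, each of these defines a member of $\mathcal P_s$. Changing one sign changes the law of the sample by at most $Cc_1^2n\sigma^{2s+d}\le1/2$ in Kullback–Leibler divergence, and so by at most $1/2$ in total variation.

Let $|x|>1/2$ and $|x'-x_k|\le\sigma/2$. Then $p-\bar p=\pi(x')-1/2$ has sign $\xi_k$ and magnitude at least $c\sigma^s$. By the total variation bound, any method has expected error at least $1/4$ on this pair, averaged over $\xi$ and counting ties as one half. Over all $k$, such pairs have $P^2$-mass at least $c$. By (1), the average excess loss is at least $c\sigma^s$. □

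**Proof of Theorem 5** Suppose $K/n^{1+1/d}\to0$. Since $\bar E\ge E^*$, (11) gives $\mathbb E(E^*-\hat F_{\min})_+\to0$. By (12) and Corollary 1, $\limsup_n\mathbb E\hat F_{\min}\le E^*$. Together these give $\mathbb E|\hat F_{\min}-E^*|\to0$.

Now suppose $K/n^{1+1/d}\to\infty$. Fix $\varepsilon\in(0,1)$, and put $H=\varepsilon^{-1}\log(1/\varepsilon)$ and $\sigma=\theta n^{-1/d}$, with $\theta\in(0,1]$ to be chosen. Call a sample point *isolated* if no other lies within distance $2\sigma$. Since the density is bounded, the expected fraction of points that are not isolated is at most $C\theta^d$.

Number the sample so that $Y_1\le\dots\le Y_n$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth and supported in the unit ball, with $\chi(0)=1$. Define
$$f(x)=\sum_{i\text{ isolated}}\frac{Hi}n\,\chi\Big(\frac{x-X_i}\sigma\Big).$$
A critical pair of isolated points $i<j$ has loss at most $\varepsilon$ if $j-i\ge\varepsilon n$. The other critical pairs of isolated points have loss at most $1$ and total $\hat Q$-mass at most $\varepsilon$. Every remaining pair has loss at most $e^H$. Thus $\mathbb E\hat E(f)\le2\varepsilon+Ce^H\theta^d\le3\varepsilon$ for a small fixed $\theta$.

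The summands of $f$ have disjoint supports, so Lemma 5 applies with a constant multiple of $H$. It gives a function $a$ for which $|a|/K$ and $\int a^2d\mu/K$ are at most $C_\varepsilon n^{1+1/d}/K\to0$. Applying (10) conditionally on the sample, with $M=K$, gives $\limsup_n\mathbb E\hat F_{\min}\le3\varepsilon$. Since $\varepsilon$ is arbitrary, $\hat F_{\min}\to0$ in probability. □

## References

Bartlett, P. L., & Traskin, M. (2007). AdaBoost is consistent. *Journal of Machine Learning Research*, 8, 2347–2368.

Biau, G., & Cadre, B. (2017). Optimization by gradient boosting. arXiv:1707.05023.

Bickel, P. J., Ritov, Y., & Zakai, A. (2006). Some theory for generalized boosting algorithms. *Journal of Machine Learning Research*, 7, 705–732.

Blanchard, G., Lugosi, G., & Vayatis, N. (2003). On the rate of convergence of regularized boosting classifiers. *Journal of Machine Learning Research*, 4, 861–894.

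Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334, 495–500.

Clémençon, S., Lugosi, G., & Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36, 844–874.

Connamacher, H., Pancha, N., Liu, R., & Ray, S. (2020). RankBoost+: an improvement to RankBoost. *Machine Learning*, 109, 51–78.

Freund, Y., Iyer, R., Schapire, R. E., & Singer, Y. (2003). An efficient boosting algorithm for combining preferences. *Journal of Machine Learning Research*, 4, 933–969.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 217–232.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

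Ito, Y. (1991). Representation of functions by superpositions of a step or sigmoid function and their applications to neural network theory. *Neural Networks*, 4, 385–394.

Jiang, W. (2002). On weak base hypotheses and their implications for boosting regression and classification. *Annals of Statistics*, 30, 51–73.

Koltchinskii, V. (2011). *Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems*. Springer.

Lugosi, G., & Vayatis, N. (2004). On the Bayes-risk consistency of regularized boosting methods. *Annals of Statistics*, 32, 30–55.

Matoušek, J. (1999). *Geometric Discrepancy*. Springer.

Mukherjee, I., Rudin, C., & Schapire, R. E. (2013). The rate of convergence of AdaBoost. *Journal of Machine Learning Research*, 14, 2315–2347.

Rahimi, A., & Recht, B. (2008). Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning. In *Advances in Neural Information Processing Systems 21*.

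Rudin, C., & Schapire, R. E. (2009). Margin-based ranking and an equivalence between AdaBoost and RankBoost. *Journal of Machine Learning Research*, 10, 2193–2232.

Tiomoko, M. (2026). Small steps or many trees? An exact theory of boosting in high dimensions. arXiv:2612.10720.

van der Vaart, A. W., & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wager, S., Wang, S., & Liang, P. (2013). Dropout training as adaptive regularization. In *Advances in Neural Information Processing Systems 26*.

Zhang, T., & Yu, B. (2005). Boosting with early stopping: Convergence and consistency. *Annals of Statistics*, 33, 1538–1579.
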